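# Adaptive Clipping for Adaptive Data Analysis without a Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data analysis asks how many samples are needed to answer $k$ queries, each chosen after seeing the earlier answers. About $\sqrt k$ samples suffice to estimate every mean to within a constant fraction of the query's standard deviation. However, these guarantees depend on a range fixed in advance, and it was unknown whether they must. We settle this question. For error $\alpha\sigma$ on queries whose mean and standard deviation satisfy $|\mu|\le R\sigma$, the sample complexity is
$$\tilde\Theta\big(\sqrt k/\alpha^2+\min\{k,\log^*R\}\big).$$
With no restriction on the queries and fixed $\alpha$, it is $(1+o(1))k$: each query consumes one sample. Our mechanisms carry adaptive robust clipping over from Byzantine learning. Our lower bounds hold for all mechanisms, private or not. They also show that $k$ real-valued estimators on $t$ points each require $kt$ samples.

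## 1 Introduction

A dataset is rarely analyzed only once. Later analyses depend on the results of earlier ones, which voids classical generalization guarantees. The traditional remedy is *data splitting*, in which every analysis receives fresh data. Dwork et al. (2015) and Bassily et al. (2016) showed that bounded queries can instead share a sample whose size grows as $\sqrt k$.

The error of a fresh sample scales with the standard deviation $\sigma$ of the query, which can be far smaller than its range. Feldman and Steinke (2017) recovered this scaling under adaptivity, for queries with values in $[-A,A]$ and up to an additive error $\zeta$. Combined with the best private median algorithm (Cohen et al., 2023), their method achieves error $\alpha\sigma+\zeta$ from $\tilde O(\sqrt k\,\log^*(A/\zeta)/\alpha^2)$ samples. When no range is available, the best guarantee known to us is still that of splitting, $O(k\log k/\alpha^2)$.

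Differentially private medians must depend on the range (Bun et al., 2015). However, valid data reuse does not require privacy, and the known lower bounds for data reuse stop at $\sqrt k$. This leaves a basic question open: *does data reuse need a range, and if so, what does the range cost?*

We start from Adaptive Robust Clipping (ARC), introduced by Allouah et al. (2025) for federated learning. ARC clips its inputs at an order statistic of their norms. Its bias is bounded by the *variance* of the honest inputs, wherever the origin lies, and its threshold is bounded by their magnitude. In our setting, the first property controls the bias and the second controls the noise. Together they turn a crude guess of the mean into an accurate one. The entire cost of the range then lies in producing the guess, and we determine that cost.

**Main results & contributions.** Comparisons with earlier work appear in Section 6.

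*(1) Stable adaptive clipping (SAC).* We give a reusable version of ARC that needs neither a range nor a variance bound. Each step divides the distance to the mean by four, until that distance is at most $\alpha\sigma$.

*(2) Improved sample complexity.* Arbitrary queries of finite variance can be answered from $k+\tilde O(\sqrt k/\alpha^2)$ samples. If $|\mu|\le R\sigma$, then $\tilde O(\sqrt k/\alpha^2+\log^*R)$ samples suffice. The range term is *added* to $\sqrt k$, whereas it previously multiplied it.

*(3) Matching lower bounds.* Every mechanism needs $\Omega(\min\{k/\log 2k,\log^*R\})$ samples, and at least $k$ samples when $R=\infty$. For unrestricted estimators on $t$ points, it needs $kt$.

## 2 Problem Statement and Known Tools

A *mechanism* receives $n$ independent samples from an unknown distribution $P$ on a domain $\mathcal X$. An *analyst*, who may know $P$, submits queries $\phi_1,\dots,\phi_k:\mathcal X\to\mathbb R$ of finite variance. The mechanism returns an answer $a_j$ before $\phi_{j+1}$ is chosen. We write $\mu_j$ and $\sigma_j$ for the mean and standard deviation of $\phi_j$ under $P$, and drop the index when it is clear.

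**Definition 2.1.** An answer is *accurate* if $|a_j-\mu_j|\le\alpha\sigma_j$. For $R\ge1$, a query is *$R$-conditioned* if $|\mu_j|\le R\sigma_j$. The value $R=\infty$ imposes no restriction. We let $n^*(k,\alpha,R)$ be the least $n$ for which, on every domain, some mechanism has the following guarantee: for every $P$ and every analyst asking $R$-conditioned queries, all $k$ answers are accurate with probability at least $3/4$.

Here $\log^*$ is the iterated binary logarithm. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $k/\alpha$, and in $1/\beta$ when a failure probability $\beta\le1/2$ is specified.

**Stability tools.** We use $(\varepsilon,\delta)$-differential privacy (DP), with respect to replacing one record, as a proof device. We recall four results.

**Lemma 2.2** (Composition; Dwork and Roth, 2014). *An adaptive composition of $q$ algorithms, each $(\varepsilon_0,\delta_0)$-DP, is $(q\varepsilon_0,q\delta_0)$-DP. For $\varepsilon<1$, it is also $(\varepsilon,q\delta_0+\delta')$-DP whenever $\varepsilon_0\le\varepsilon/(2\sqrt{2q\ln(1/\delta')})$.*

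**Lemma 2.3** (Histograms; see Vadhan, 2017). *Fix a countable set of buckets. Adding independent $\mathrm{Lap}(2/\varepsilon_0)$ noise to each nonzero count, and releasing only the buckets and noisy counts above $1+2\ln(2/\delta_0)/\varepsilon_0$, is $(\varepsilon_0,\delta_0)$-DP.*

**Lemma 2.4** (Generalization; Bassily et al., 2016). *Let $\varepsilon<1/3$, $\delta<\varepsilon/4$ and $N\ge\varepsilon^{-2}\log(4\varepsilon/\delta)$. Suppose an $(\varepsilon,\delta)$-DP algorithm maps $N$ i.i.d. records to a $[0,1]$-valued function. Except with probability $\delta/\varepsilon$, the empirical and population means of that function differ by at most $18\varepsilon$.*

**Lemma 2.5** (Interior points; Cohen et al., 2023). *Let $Y$ be a finite ordered set, $\ell=1+\log^*|Y|$ and $\varepsilon,\delta,\beta\in(0,1)$. For some $w=\varepsilon^{-1}\ell\,\mathrm{polylog}(\ell/(\varepsilon\delta\beta))$, there is an $(\varepsilon,\delta)$-DP algorithm that, given any $w$ elements of $Y$, returns an element between their minimum and maximum with probability at least $1-\beta$.*

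**Known limit on data reuse.** For bounded queries, we have the following.

**Lemma 2.6** (Steinke and Ullman, 2015). *There are constants $\alpha_0,c_0\in(0,1)$ such that, on a suitable domain, answering $k$ adaptive $[0,1]$-valued queries to additive error $\alpha_0$ with probability $2/3$ requires $c_0\sqrt k$ samples.*

## 3 Stable Adaptive Clipping (SAC) and its Properties

Let $\mathrm{clip}_C$ denote projection onto $[-C,C]$. A static threshold cannot serve all queries, since the analyst may rescale them at will. For a threshold that follows the data, the bias is controlled by a population form of Lemma B.4 of Allouah et al. (2025).

**Lemma 3.1.** *If $p=\Pr(|Y|>C)<1$, then $\big(\mathbb EY-\mathbb E\,\mathrm{clip}_C(Y)\big)^2\le\frac p{1-p}\mathrm{Var}(Y)$.*

**Description of SAC.** An order statistic of real numbers cannot be released privately. We therefore round the distances to the current center up to powers of two, and release a threshold only if many records agree on it. If there is no such agreement, the center turns out to be accurate already.

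Let $\alpha\le1$. The *main sample* consists of $N$ blocks $z_1,\dots,z_N$, each of $\lceil144/\alpha^2\rceil$ points. We write $\bar\phi(z)$ for the average of $\phi$ over block $z$. It has mean $\mu$ and standard deviation at most $\bar\sigma:=\alpha\sigma/12$.

> **Algorithm 1: Stable Adaptive Clipping**
>
> $\mathrm{Threshold}(\phi,c)$:
> 1. Count the values $|\bar\phi(z_i)-c|$ in the buckets $\{0\}$ and $(2^{h-1},2^h]$, $h\in\mathbb Z$.
> 2. Add $\mathrm{Lap}(2/\varepsilon_0)$ to each nonzero count.
> 3. If the largest noisy count is at least $N/4$, return the upper endpoint $C$ of its bucket. Otherwise return $\bot$.
>
> $\mathrm{SAC}(\phi,c)$:
> 1. Set $C=\mathrm{Threshold}(\phi,c)$. If $C=\bot$, return $c$.
> 2. Return $c+\frac1N\sum_i\mathrm{clip}_C(\bar\phi(z_i)-c)+\frac CN\mathrm{Lap}(2/\varepsilon_0)$.

**Contraction guarantee.** A *release* is one output of Threshold or one noisy average. Queries and centers may depend on earlier releases and on any data independent of the main sample.

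**Theorem 3.2.** *Suppose at most $q\ge k$ releases are made. For a suitable $\varepsilon_0$ and $N=O(\sqrt q\log^{3/2}(q/\beta))$, with probability at least $1-\beta/4$ every call satisfies the following, where $\Delta=|c-\mu|$.*

1. *If Threshold returns $\bot$, then $\Delta\le\alpha\sigma$.*
2. *If it returns $C$, then $C\le2(\Delta+4\bar\sigma)$ and $|c+\mathbb E\,\mathrm{clip}_C(\bar\phi-c)-\mu|\le2\bar\sigma$.*
3. *$|\mathrm{SAC}(\phi,c)-\mu|\le\max\{\alpha\sigma,\Delta/4\}$.*

In particular, $\tau$ steps from $c=0$ give error at most $\max\{\alpha\sigma,4^{-\tau}|\mu|\}$ on arbitrary queries. The proofs are in Appendix A.

## 4 Improved Guarantees for Data Reuse with SAC

By Theorem 3.2, it suffices to find a center within $\mathrm{poly}(k)\,\sigma$ of the mean. One fresh point provides such a center.

**Theorem 4.1.** *For $\alpha\le1$, there is a mechanism that uses $k+O\big(\sqrt k\,\alpha^{-2}\log^2(k/(\alpha\beta))\big)$ samples and answers $k$ arbitrary adaptive queries accurately with probability at least $1-\beta$.*

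For finite $R$, fresh points can be avoided.

**Theorem 4.2.** *For $\alpha\le1$, there is a mechanism that uses $\tilde O(\sqrt k/\alpha^2+\min\{k,\log^*R\})$ samples and answers $k$ adaptive $R$-conditioned queries accurately with probability at least $1-\beta$.*

**Why the range term is additive.** We run a private interior point algorithm on the same $\tilde O(\log^*R)$ points for every query. The total privacy loss is linear in $k$, so these points may be badly overfit. They nevertheless stay within $e^{O(k)}\sigma$ of every mean. This reduces $R$ to $e^{O(k)}$, whose iterated logarithm is negligible.

**Bounded queries.** The proofs, given in Appendix B, use $\sigma$ only as an upper bound on the standard deviation. They therefore cover queries with values in $[-A,A]$, with $R=A/\zeta$ and error $\alpha\max\{\sigma,\zeta\}$.

## 5 Matching Lower Bounds

We now show that a mechanism cannot locate the mean without exposing its sample.

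**Theorem 5.1.** *Let $n,k\ge1$ and $\theta\ge2$ be integers, and let $\alpha>0$ and $\xi\in(0,1)$. There are a finite domain and a number $R$ with*
$$\log^*R\le O(\theta n)+\log^*\big(k(1+\alpha)/\xi\big)$$
*for which the following holds. For every mechanism with $n$ samples, there are a distribution and an analyst such that, with probability at least $1-\xi$, at most $n\lceil\log_\theta(n+1)\rceil$ of the $k$ answers are accurate. The queries are $R$-conditioned and take integer values in $[0,R]$.*

The choice $\theta=n+1$ permits only $n$ accurate answers, however large $\alpha$ is. The choice $\theta=2$ needs only $\log^*R=O(n)$. Together with Section 4, this gives our main result.

**Theorem 5.2.** *For all $k\ge1$, $R\in[1,\infty]$ and $\alpha\le\alpha_0/2$,*
$$\Omega\Big(\frac{\sqrt k}{\alpha^2}+\min\Big\{\frac k{\log2k},\log^*R\Big\}\Big)\le n^*(k,\alpha,R)\le\tilde O\Big(\frac{\sqrt k}{\alpha^2}+\min\{k,\log^*R\}\Big).$$
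*Moreover, for all $\alpha\le1$, we have $k\le n^*(k,\alpha,\infty)\le k+\tilde O(\sqrt k/\alpha^2)$.*

**General estimators.** Feldman and Steinke (2017) allow queries $\phi:\mathcal X^t\to\mathbb R$, with $\mu$ and $\sigma$ computed under $P^t$. Such a query models an arbitrary analysis of $t$ fresh points.

**Theorem 5.3.** *For every $\alpha>0$, answering $k$ unrestricted adaptive queries on $\mathcal X^t$ accurately with probability $3/4$ requires $kt$ samples. For fixed $\alpha$ and $k\to\infty$, $(1+o(1))kt$ samples suffice.*

By Chebyshev's inequality, every point of the interquartile interval lies within $2\sigma$ of the mean. The lower bound therefore also applies to the interquartile criterion used in that work.

**Practical scope.** The lower bounds use enormous domains, and $\log^*R$ is tiny for any range met in practice. They show that a $\sqrt k$ guarantee for all real-valued estimators is impossible. Theorem 4.2 shows how weak an assumption restores it. The proofs for this section are in Appendix C.

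## 6 Related Work

For bounded queries with additive error $\alpha$, Gribelyuk et al. (2026) obtain $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. Variance-dependent guarantees appear in Feldman and Steinke (2017, 2018), Blanc (2023), and Shenfeld and Ligett (2023). Each assumes a bounded range, a finite answer set or a known tail scale. Block averaging followed by a stable location estimate is the approach of Feldman and Steinke (2017).

SAC combines the bias bound of Allouah et al. (2025) with familiar components. Repeated clipping around an improving center appears in Biswas et al. (2020) and Karimireddy et al. (2021), and private quantile clipping in Andrew et al. (2021). Karwa and Vadhan (2018) and Aliakbarpour et al. (2024) use dyadic histograms to find a scale, under Gaussian or normalized-variance assumptions. We need no such assumption, because a failure to find a scale certifies the current center.

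Our lower bounds use the trace-and-remove strategy and one-time pads of Hardt and Ullman (2014) and Steinke and Ullman (2015). Our code builds on the recursive interior point construction of Bun et al. (2015), which exponentiates the domain once per record. Related obstructions are known for private learning (Alon et al., 2019) and PAC-Bayes bounds (Livni and Moran, 2020). Those results restrict the algorithm or its analysis, whereas ours assume accuracy alone.

Error measured in standard deviations adds a difficulty. Removing a traced group changes $\sigma$, unless the group's mass is tiny relative to the range. We resolve this by tracing at many resolutions and by charging each reduction of the range to the points removed.

## 7 Conclusion & Discussion

We determined, up to logarithmic factors, the sample complexity of answering adaptive queries with error proportional to their standard deviation. Refining a center costs $\tilde\Theta(\sqrt k/\alpha^2)$ samples and needs no range. Finding a center adds a term $\min\{k,\log^*R\}$. For unrestricted queries and fixed accuracy, the leading constant is also exact.

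**Future directions.** We have not optimized the logarithmic factors. For $t>1$, our bounds match only for unrestricted queries. For the stricter interquartile criterion, the exact dependence on a finite range remains open.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $Z=Y-\mathrm{clip}_C(Y)$. This is a 1-Lipschitz function of $Y$, so $\mathrm{Var}Z\le\mathrm{Var}Y$. Since $\Pr(Z\ne0)=p$, Cauchy–Schwarz gives
$$(\mathbb EZ)^2\le p\,\mathbb EZ^2=p\big(\mathrm{Var}Z+(\mathbb EZ)^2\big).$$
Rearranging proves the claim. ∎

### A.2 Proof of Theorem 3.2

Set
$$\eta=\tfrac1{100},\quad\varepsilon=\tfrac\eta{18},\quad\delta=\tfrac{\beta\varepsilon}{16q},\quad\delta_0=\tfrac\delta{2q},\quad\varepsilon_0=\frac\varepsilon{2\sqrt{2q\ln(2/\delta)}}.$$
Take $N$ to be a sufficiently large multiple of $\sqrt q\log^{3/2}(q/\beta)$, and treat each block as one record. Each release is $(\varepsilon_0,\delta_0)$-DP, by Lemma 2.3 or because a clipped average has sensitivity $2C/N$. By Lemma 2.2, the whole interaction is $(\varepsilon,\delta)$-DP in the main sample.

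There are at most $qN$ Laplace variables, and each exceeds $\eta N$ in absolute value with probability $e^{-\eta N\varepsilon_0/2}$. Hence, except with probability $\beta/8$, none does.

For fixed $P$, the interaction determines at most $2q$ functions of the forms
$$\mathbf 1\{|\bar\phi-\mu|\le4\bar\sigma\},\qquad\mathbf 1\{|\bar\phi-c|\le C\},\qquad\tfrac12+\tfrac1{2C}\mathrm{clip}_C(\bar\phi-c)\quad(C>0).$$
We take the first once per query, the second once per threshold and the third once per noisy average. By Lemma 2.4, except with probability $\beta/8$, all their empirical means are within $\eta$ of their population means. We assume both good events.

Call a block *typical* if $|\bar\phi-\mu|\le4\bar\sigma$. By Chebyshev's inequality, at least $(15/16-\eta)N\ge0.92N$ blocks are typical.

*Part 1.* Suppose $\Delta>\alpha\sigma=12\bar\sigma$. Then $\Delta+4\bar\sigma<2(\Delta-4\bar\sigma)$, so the typical blocks occupy at most two buckets. One of these has noisy count at least $0.45N$, and the output is not $\bot$.

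*Part 2.* The selected bucket holds at least $0.24N$ blocks, so it holds a typical one. Thus $C\le2(\Delta+4\bar\sigma)$. Also $\Pr(|\bar\phi-c|\le C)\ge0.23>1/5$, so Lemma 3.1 bounds the bias by $2\bar\sigma$.

*Part 3.* If $C=\bot$, apply Part 1. Otherwise the sampling error is at most $2\eta C$ and the noise is at most $\eta C$. The total error is at most
$$2\bar\sigma+3\eta C\le2.24\bar\sigma+0.06\Delta\le\max\{12\bar\sigma,\Delta/4\}.\qquad∎$$

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1

Reserve points $y_1,\dots,y_k$ outside the main sample. For query $j$, start from $c=\phi_j(y_j)$. Since $\phi_j$ is independent of $y_j$, we have $|c-\mu_j|\le\sigma_j\sqrt{2k/\beta}$ except with probability $\beta/(2k)$.

Apply SAC $\tau=\lceil\log_4(\sqrt{2k/\beta}/\alpha)\rceil$ times and return the result. Theorem 3.2 with $q=2k\tau$ gives the claim. ∎

### B.2 Proof of Theorem 4.2

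We first record a consequence of DP that stays useful when $\varepsilon$ is large.

**Lemma B.1.** *Let $\phi$ be an $(\varepsilon,\delta)$-DP function of an i.i.d. sample $x_1,\dots,x_w$. For every $i$ and $\Lambda>0$,*
$$\Pr\big(|\phi(x_i)-\mu|>\Lambda\sigma\big)\le e^\varepsilon/\Lambda^2+\delta.$$

*Proof.* Let $\phi'$ be the output when $x_i$ is replaced by an independent copy. By DP, the probability is at most $\delta$ plus $e^\varepsilon$ times the corresponding probability for $\phi'$. Since $\phi'$ is independent of $x_i$, Chebyshev's inequality applies. ∎

**A locating step.** Suppose we have a center $c$ with $|c-\mu|\le\Lambda\sigma$, and an auxiliary sample $S$. Compute $C=\mathrm{Threshold}(\phi,c)$ on the main sample. If $C\in\{\bot,0\}$, return $c$.

Otherwise let $G=\lceil2(\Lambda+4)\rceil$. Map each $x\in S$ to the integer nearest to $G\,\mathrm{clip}_C(\phi(x)-c)/C$. Run the algorithm of Lemma 2.5 on the ordered set $\{-G,\dots,G\}$ to obtain $y$, and return $c+Cy/G$.

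Suppose the event of Theorem 3.2 holds and $y$ is an interior point. We claim that the returned value $c'$ satisfies
$$|c'-\mu|\le\max_{x\in S}|\phi(x)-\mu|+3\sigma.\tag{1}$$
For $C\in\{\bot,0\}$, this follows from Parts 1 and 2 of that theorem. Otherwise, Part 2 shows that $C/G\le\sigma$ and that $\mu$ is within $2\sigma$ of $[c-C,c+C]$. Projection onto this interval is 1-Lipschitz, so
$$|c+\mathrm{clip}_C(\phi(x)-c)-\mu|\le|\phi(x)-\mu|+2\sigma.$$
Rounding adds at most $\sigma$, and $c'$ lies between two of the rounded values. This proves (1).

**The mechanism.** By Theorem 4.1, we may assume $\log^*R\le k$. Take auxiliary samples $S_1,S_2$, disjoint from each other and from the main sample. Let $\delta_*=(\beta/2k)^\gamma$ for a large absolute constant $\gamma$. For each query, do the following.

1. Locate from $c=0$, using $S_1$, the bound $\Lambda_0=R$ and privacy parameters $(1/2,\delta_*)$.
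2. Locate from the result, using $S_2$, the bound $\Lambda_1$ and privacy parameters $\big(1/(4\sqrt{2k\ln(1/\delta_*)}),\delta_*\big)$.
3. Apply SAC $\lceil\log_4(\Lambda_2/\alpha)\rceil$ times and return the result.

Here $w_i=|S_i|$ is given by Lemma 2.5 with failure probability $\beta/(16k)$, and
$$\Lambda_1=3+\sqrt{16kw_1e^{k/2}/\beta},\qquad\Lambda_2=3+\sqrt{16kw_2e^{1/2}/\beta}.$$
Thus $w_1=\tilde O(1+\log^*R)$. Since $\log^*\Lambda_1=O(\log^*(k/\beta))$, we also have $w_2=\tilde O(\sqrt k)$ and $\Lambda_2=\mathrm{poly}(k/\beta)$. For $\gamma$ large enough, $k(k+1)w_i\delta_*\le\beta/16$.

Fix all data outside $S_i$. By Lemma 2.2, the interaction is $(k/2,k\delta_*)$-DP in $S_1$ and $(1/2,(k+1)\delta_*)$-DP in $S_2$. This holds whether or not the centers are good, because the grid sizes are fixed in advance. Lemma B.1 and a union bound give, except with probability $\beta/8$ for each $i$,
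$$|\phi_j(x)-\mu_j|\le(\Lambda_i-3)\sigma_j\qquad\text{for all }j\text{ and all }x\in S_i.$$

By (1), Step 1 ends within $\Lambda_1\sigma$ of the mean, and Step 2 ends within $\Lambda_2\sigma$. Step 3 is then accurate by Theorem 3.2. The failure probabilities sum to less than $\beta$. Finally, $q=O(k\log(k/(\alpha\beta)))$, so the main sample has $\tilde O(\sqrt k/\alpha^2)$ points. ∎

## Appendix C: Proofs for Section 5

### C.1 A code that traces at many resolutions

Let $\Pi_0,\Pi_1,\dots$ be partitions of a finite set of users, each refining the previous one. Fix a total order on $\Pi_0$, whose cells we call *base cells*. Fix integers $K\ge6$, $K_j\ge K|\Pi_j|$ and $H_0\ge|\Pi_0|$. For $j\ge1$, put
$$M_j=K_j^{3H_{j-1}+2},\qquad H_j=2M_j.$$

**Encoding.** Let $f_0(g)\ge1$ be the position of the base cell $g$ in the order. For $j\ge1$ and $v\in\Pi_j$ with parent $v^-\in\Pi_{j-1}$, define
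$$Q_j(v)=K_j^{3f_{j-1}(v^-)},\qquad f_j(v)=s_j+e_j(v).$$
Here $s_j$ is uniform on $\{1,\dots,M_j\}$, and $e_j(v)$ is uniform on the integers in $(Q_j(v),2Q_j(v)]$. Given the lower levels, these draws are independent. A user inherits the values of its cell.

By induction, $1\le f_j\le H_j$, and users in earlier base cells have strictly smaller values of $f_j$. We call a real number $a$ *$j$-close* if $|a-s_j|\le K_j\max_vQ_j(v)$. Every point of $[\min f_j,\max f_j]$ is $j$-close.

**Decoding.** The procedure $\mathrm{Dec}_j(a)$ looks for a cell $v\in\Pi_j$ with $|a-f_j(v)|\le Q_j(v)/K_j$. If there is one, it returns $(j,v)$, breaking ties arbitrarily. If there is none and either $j=1$ or $a=s_j$, it gives up. Otherwise it returns $\mathrm{Dec}_{j-1}(a')$, where $a'$ is the integer nearest to $\frac13\log_{K_j}|a-s_j|$.

A *coalition* $T$ is a set of users in distinct base cells, ranked $1,\dots,|T|$ by the order of those cells. We say that $\mathrm{Dec}_j$ *traces* $T$ if it returns a pair $(j-r,v)$ such that $v$ contains a member of $T$ of rank greater than $r$.

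**Lemma C.1.** *Let $T$ be a fixed coalition with $|T|<j$, and let $a$ be any randomized function of $(f_j(u))_{u\in T}$. The probability that $a$ is $j$-close and $\mathrm{Dec}_j(a)$ does not trace $T$ is at most $\xi_j:=7(2^j-1)/K$.*

*Proof.* If $T$ is empty, then $a$ is independent of the code. It is $j$-close with probability at most $(2K_j^{3H_{j-1}+1}+1)/M_j\le3/K$. This covers $j=1$, and we continue by induction on $j$.

Let $u_0$ be the member of rank 1, and set
$$T'=T\setminus\{u_0\},\quad Q=Q_j(u_0),\quad e=e_j(u_0),\quad z=f_j(u_0),\quad b=a-z.$$

*Innocent cells.* Suppose $v\in\Pi_j$ contains no member of $T$. Given the lower levels, $e_j(v)$ is independent of $(a,s_j)$. So $v$ passes the decoder's test with probability at most $3/K_j$. Except with probability $3/K$, no such cell passes, and then any cell returned at level $j$ traces $T$.

If no cell passes, then $|b|>Q/K_j$. It therefore remains to bound the event $\mathcal G$ that all of the following hold:

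- $a$ is $j$-close;
- $|b|>Q/K_j$;
- either $a=s_j$, or $\mathrm{Dec}_{j-1}(a')$ does not trace $T'$.

Indeed, tracing $T'$ from level $j-1$ implies tracing $T$ from level $j$.

*Hiding the first member.* The coalition sees $z$ and the differences $d_u=e_j(u)-e$ for $u\in T'$. Condition on the lower levels and on $e$. In an *ideal* experiment, we instead draw $z$ uniformly from $\{1,\dots,M_j\}$ and each $d_u$ uniformly from the integers in $(Q_j(u),2Q_j(u)]$, independently, and set $s_j=z-e$.

Since $Q_j(u)\ge K_j^3Q$ for $u\in T'$, the two experiments are at total variation distance at most
$$\frac e{M_j}+\sum_{u\in T'}\frac e{Q_j(u)}\le\frac{2|T|}{K_j^2}\le\frac1K.$$
The event $\mathcal G$ is determined by the lower levels, $e$, $z$, the $d_u$ and the coalition's coins. In the ideal experiment, $b$ is a randomized function of $(f_{j-1}(u))_{u\in T'}$ alone. It is also independent of $e$ given the lower levels.

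*Descending one level.* We work in the ideal experiment. Since $a-s_j=b+e$, we have $|a-s_j|>Q/K_j$ except with probability $3/K_j$. Assume this inequality and $\mathcal G$. Let $x=\frac13\log_{K_j}|b|$ and $h=f_{j-1}(u_0)$, so that $Q=K_j^{3h}$.

- If $|b|<4Q$, then $|x-h|<1/3$ and $Q/K_j<|a-s_j|<6Q$. Hence $a'=h\in\{\lfloor x\rfloor,\lceil x\rceil\}$.
- If $|b|\ge4Q$, then $|a-s_j|\in[|b|/2,2|b|]$. Hence $a'\in\{\lfloor x\rfloor,\lceil x\rceil\}$ and $a'\ge h$.

Since $a$ is $j$-close, we also have $a'\le\max f_{j-1}$. Thus $a'$ is $(j-1)$-close, and $\mathrm{Dec}_{j-1}(a')$ does not trace $T'$. Both $\lfloor x\rfloor$ and $\lceil x\rceil$ are strategies available to $T'$ at level $j-1$ (define them as $0$ if $b=0$). By induction, this has probability at most $2\xi_{j-1}$.

Adding the terms gives $3/K+1/K+3/K+2\xi_{j-1}=\xi_j$. ∎

### C.2 Proof of Theorem 5.1

**Parameters.** Let $L_0=(\theta+2)n+1$ and
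$$K=m_0=H_0=\big\lceil2^{L_0+5}kn^2(1+\alpha)/\xi\big\rceil.$$
For $j\ge1$, set $m_j=nm_{j-1}H_{j-1}^2$ and $K_j=Km_j$, with $H_j$ as in C.1. The users are $U=\{1,\dots,m_{L_0+1}\}$, and $\Pi_j$ divides $U$ into $m_j$ equal intervals.

We have $m_j\le H_j$ and $K_j\le H_{j-1}^5$, so $H_j\le2^{2^{H_{j-1}}}$. Hence $R=2H_{L_0}$ satisfies the stated bound on $\log^*R$.

**The distribution.** Let $D=H_{L_0}+1$ and $\mathcal X=U\times\mathbb Z_D^k$. Draw independent uniform keys $\kappa_u\in\mathbb Z_D^k$, and let $P$ be uniform on $\{(u,\kappa_u):u\in U\}$. We prove the claim for random keys, and averaging then yields a fixed $P$.

Except with probability $n^2/(2m_0)\le\xi/2$, the sampled users lie in distinct base cells. We assume this from now on.

**The analyst.** The analyst keeps a level $L$, initially $L_0$. A base cell may have a *record* $(\lambda,v)$, where $v\in\Pi_\lambda$ lies inside it. A base cell with a record is *closed* if $\lambda>L$. Otherwise it is *open*, with *deficit* $L-\lambda$. Users in the recorded cell $v$ of a closed base cell are *dead*, and all other users are *live*.

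Round $j$ proceeds as follows.

1. While there is an $r\ge1$ such that at least $r$ open cells have deficit at most $\theta r$, decrease $L$ by $\theta r+1$.
2. Order the base cells with the open ones first, by increasing deficit. Draw a fresh code $f_L$ for this order.
3. For live $u$, set $E_j(u)=f_L(u)+\kappa_{u,j}\bmod D$. Ask the query with $\phi_j(u,y)=E_j(u)-y_j\bmod D$ for live $u$, and $\phi_j(u,y)=0$ for dead $u$.
4. If $a_j$ is accurate and $\mathrm{Dec}_L(a_j)$ returns $(\lambda,v)$, make this the record of the base cell containing $v$, replacing any earlier record.

Each iteration of Step 1 closes at least $r$ cells and lowers $L$ by at most $(\theta+1)r$. Hence $L\ge n+1$ as long as at most $n$ closings have occurred. If Step 1 would take $L$ below $n+1$, the analyst asks only the zero query from then on.

**Accurate answers are close.** Under $P$, the query equals $f_L(u)$ on live users. The dead users have mass $p\le n/m_{L+1}\le H_L^{-2}$. Writing $Q^*=\max_vQ_L(v)$, we get
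$$\big(\mathbb E(\phi_j-s_L)^2\big)^{1/2}\le2Q^*+\sqrt p\,H_L\le3Q^*.$$
This bounds both $\sigma_j$ and $|\mu_j-s_L|$. An accurate answer is therefore within $3(1+\alpha)Q^*\le K_LQ^*$ of $s_L$, so it is $L$-close.

Live users in different base cells have different integer values. Hence $\sigma_j^2\ge\frac12(1-2p-1/m_0)\ge\frac14$, and the query is $R$-conditioned.

**Accurate answers are traced.** Let $T$ be the set of live sampled users. Call a round *bad* if its answer is accurate but the decoder does not trace $T$.

Condition on the sample and on a history with no bad round. Then every recorded cell contains a sampled user, and no record of a closed cell has been replaced. So at most $n$ closings have occurred, and $|T|\le n<L$.

The round-$j$ keys of unsampled users have not been used before. Their entries in $E_j$ are therefore uniform and independent of the code. Thus $a_j$ is a randomized function of $(f_L(u))_{u\in T}$. By Lemma C.1, the round is bad with probability at most $7\cdot2^{L_0}/K\le\xi/(2k)$.

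Altogether, with probability at least $1-\xi$, the sampled users lie in distinct base cells and no round is bad.

**Counting accurate answers.** On this event, each open cell contains exactly one member of $T$. The member of rank $\rho$ therefore lies either in the $\rho$-th open cell or in a base cell with no record. After Step 1, the $\rho$-th open cell has deficit greater than $\theta\rho$.

An accurate answer writes a record of deficit $r$ for a member of some rank $\rho>r$. So the first record of a base cell has deficit less than $n$, and each replacement reduces the deficit by a factor of more than $\theta$. Deficits never increase.

After its $i$-th record, a cell thus has deficit less than $n/\theta^{i-1}$. A further record requires deficit greater than $\theta$, and hence $\theta^i<n$. Each of the $n$ sampled base cells is therefore recorded at most $\lceil\log_\theta(n+1)\rceil$ times. ∎

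### C.3 Proof of Theorem 5.2

The upper bounds are Theorems 4.1 and 4.2. Clearly $n^*\ge1$.

For $k\ge2$, apply Theorem 5.1 with $n=k-1$, $\theta=k$ and $\xi=1/2$. This gives $n^*(k,\alpha,\infty)\ge k$.

Next apply it with $\theta=2$, $\xi=1/2$ and $n\lceil\log_2(n+1)\rceil+1$ queries. The range it requires has iterated logarithm $O(n)$. Hence $n^*=\Omega(\min\{k/\log2k,\log^*R\})$.

For the remaining term, we reduce from Lemma 2.6. Let $p=(\alpha/\alpha_0)^2\le1/4$. Given a distribution $P$, let $P'$ draw from $P$ with probability $p$ and output a new symbol otherwise. Extend each $[0,1]$-valued query $\phi$ by zero on that symbol.

The extension $\phi'$ has mean $p\mu$ and standard deviation at most $\sqrt p$. It is 1-conditioned, because $(\mathbb E\phi')^2\le p\,\mathbb E\phi'^2$. Dividing an accurate answer by $p$ estimates $\mu$ to within $\alpha/\sqrt p=\alpha_0$.

By Markov's inequality, $\lfloor12pn\rfloor$ samples from $P$ suffice to simulate $n$ samples from $P'$, except with probability $1/12$. The reduction succeeds with probability at least $2/3$, so $12pn^*\ge c_0\sqrt k$. ∎

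### C.4 Proof of Theorem 5.3

For the upper bound, apply Theorem 4.1 to $P^t$, using disjoint groups of $t$ samples.

For the lower bound, we modify the construction of C.2, taking $\xi=1/2$ and $L_0=k(n^t+1)$. Define $K=m_0$ by the same formula, and set
$$H_0=m_0^t,\qquad m_j=2kt^2m_{j-1}H_{j-1}^2,\qquad K_j=Km_j^t.$$
We now call the elements of $U$ *identities*. The users of the code are ordered $t$-tuples of distinct identities. The partition $\Pi_j$ is induced by products of the $m_j$ intervals, and the base cells are ordered arbitrarily.

Each identity holds an independent uniform key share in $\mathbb Z_D$ for every round and every tuple containing it. The pad of a tuple is the sum of its $t$ shares. A tuple is live if its identities are distinct and all live.

Round $j$ uses a fresh code at level $L=L_0-(j-1)(n^t+1)>n^t$. The query decrypts $f_L$ on live tuples and is zero elsewhere. If the answer is accurate and the decoder returns the cell $v_1\times\dots\times v_t$, all identities in $v_1\cup\dots\cup v_t$ become dead.

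As before, the sampled identities lie in distinct base intervals except with probability $\xi/2$. The live tuples of sampled identities then form a coalition $T$ of size at most $n^t$. Every other live tuple has a share that is unseen by the mechanism and used nowhere else, so its table entry is independent noise.

Suppose no earlier round was bad. Each earlier trace descended fewer than $n^t$ levels, so every dead interval has level greater than the current $L$. The tuples that are not live thus have mass at most
$$kt^2/m_{L+1}+t^2/m_{L_0+1}\le H_L^{-2}.$$
As in C.2, accurate answers are $L$-close, and Lemma C.1 shows that the round is bad with probability at most $\xi/(2k)$.

Hence, with probability at least $1/2$, every accurate answer kills at least $t$ live sampled identities. Then at most $n/t$ answers are accurate, so success with probability $3/4$ requires $n\ge kt$. ∎
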